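# The Capacity of Local Learning Rules with Multiple Coding Level Inputs

Claude

*Autonomous unpublished manuscript*

**We consider recurrent networks of $N$ neurons with states 0/1, nonnegative synapses, and a threshold and inhibition common to all neurons. The coding level of each random pattern is drawn independently from a distribution $\mu$. A synapse may be any random function of the activity histories of its two neurons. With one coding level, such a local rule can make on the order of $N/\log N$ patterns fixed points. Suppose instead that $\mu$ is fixed, is supported away from 0 and 1, and has a density bounded below on some interval. We prove that the largest number of patterns that a local rule can make fixed points simultaneously, with a given probability, is then of exact order $(\log N/\log\log N)^2$. The upper bound allows real efficacies, unlimited hidden states, and nonlinear inhibition. It is attained by binary synapses with two hidden counters and linear inhibition. We also treat any fixed nondegenerate $\mu$ supported away from 0 and 1, including two levels, when the efficacies lie in a fixed finite set. Averaged over many more than $\log^4N$ patterns, the fields induced by a pattern then rank selective above nonselective neurons no better than chance.**

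## 1 Introduction

Amit and Fusi (1994) showed that a network of simple bounded synapses, learning quickly at a fixed coding level, retains only about $\log N$ patterns. One remedy is to make the patterns very sparse. Another is to give each synapse hidden states, or metastates (Fusi, Drew, & Abbott, 2005; Ben Dayan Rubin & Fusi, 2007). The second has led to memory lifetimes nearly linear in the number of synapses (Benna & Fusi, 2016) and to general bounds in terms of the number of states (Lahiri & Ganguli, 2013). The benchmark for these results assumes that different synapses receive uncorrelated modifications.

Amit and Huang (2010) argued that real stimuli do not share a coding level, and they let the level of each pattern be random. They found that linear inhibition permits retrieval over a range of low levels but that retrieval is lost at levels near .1. They remarked that the known way of decorrelating synapses breaks down with several levels, and they left open what metastates can achieve in the recurrent network. Huang and Amit (2011) approximated retrieval probabilities for several multistate models and found little gain.

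The closest earlier result is due to Chechik, Meilijson, and Ruppin (2001). For rules that add up one increment per pattern, their signal-to-noise analysis gives bounded capacity unless the increments are matched to the coding level. They also showed that a nonlocal normalization of each neuron's synapses restores storage with heterogeneous levels. These analyses leave room for a better synapse. One with enough internal states, or with unlimited precision, might compensate for the variation by itself.

We show that it cannot, as long as synapses are nonnegative and all neurons share the same threshold and inhibition. When the distribution of levels has a density bounded below on an interval, no local rule stabilizes more than order $(\log N/\log\log N)^2$ patterns at once (theorem 1). For levels bounded away from 0 and 1, binary synapses with metastates reach this order (theorem 2). For finitely many efficacies, a polylogarithmic limit persists when the levels are discrete and errors are allowed in the response to the pattern (theorem 3).

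Section 2 describes the network. Section 3 introduces the stimuli and proves the upper bound. Section 4 gives the matching rule and the analysis with errors. Section 5 discusses the scope of the results, and the appendix contains the longer proofs.

## 2 Network Setup

There are $N$ neurons, and $\xi_i^{(p)}\in\{0,1\}$ indicates whether neuron $i$ is selective for pattern $p$. The stream of patterns may be finite or infinite. We call $x_i=(\xi_i^{(p)})_p$ the *history* of neuron $i$.

**2.1 Local Learning.** A *local rule* gives the synapse from $j$ to $i\ne j$ the efficacy

$$J_{ij}=\Phi(x_i,x_j,\omega_{ij})\in[0,\infty). \tag{2.1}$$

Here $\Phi$ is measurable, and the $\omega_{ij}$ are independent and identically distributed (i.i.d.) and independent of the patterns. The function $\Phi$ may be tailored to $N$, to the number of patterns, and to their distribution.

Any Markov synapse with nonnegative efficacy, driven by pre- and postsynaptic activity, has this form whatever its state space. Random connectivity and random learning rates are included through $\omega_{ij}$.

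**2.2 Dynamics and Stability.** In state $\xi$ the field of neuron $i$ is $h_i(\xi)=\sum_{j\ne i}J_{ij}\xi_j$. At each step a uniformly chosen neuron is updated by

$$\xi_i^{new}=\mathbf 1[h_i(\xi)>\Theta(\xi)]. \tag{2.2}$$

The term $\Theta$ combines threshold and inhibition. In Amit and Huang (2010) it is an affine function of $\sum_j\xi_j$. Our upper bounds require only that it be the same for all neurons. It may even depend on the synaptic matrix and the true coding levels.

Write $h_i^{(p)}=h_i(\xi^{(p)})$. Pattern $p$ is *separable* if every selective neuron has a strictly larger field $h_i^{(p)}$ than every nonselective neuron. A fixed point of equation 2.2 is separable.

## 3 Stimuli Distribution and the Capacity Bound

The coding levels $F_p$ are i.i.d. with distribution $\mu$. Given the levels, the $\xi_i^{(p)}$ are independent Bernoulli($F_p$). We choose in advance any $P$ positions in the stream and label them $1,\dots,P$. Throughout,

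$$\ell_N=\frac{\log N}{\log\log N}.$$

**3.1 One Level and Many Levels.** For comparison, let $\mu=\delta_f$ with $0<f<1$, and take

$$J_{ij}=P+\sum_{q\le P}(2\xi_i^{(q)}-1)(\xi_j^{(q)}-f),\qquad \Theta(\xi)=P\sum_j\xi_j.$$

Suppose $P=o(N)$ and pattern $p$ has at least $fN/2$ selective neurons. Given $x_i$ and $\xi^{(p)}$, the difference $h_i^{(p)}-\Theta$ is a term of order $N$ with the correct sign plus at most $NP$ independent, centered, bounded terms. By Hoeffding's inequality, $P=c_fN/\log N$ patterns are all fixed points with probability tending to 1. This is the classical order (McEliece, Posner, Rodemich, & Venkatesh, 1987).

A spread of levels changes the answer for every rule.

**Theorem 1.** *For each $\epsilon>0$ there are constants $C_\epsilon,N_\epsilon$ with the following property. Suppose that, as measures,*

$$\mu\ge\alpha\,\mathrm{Unif}[f-w,f+w],$$

*where $\alpha>0$, $0<f<1$, and $0<w\le f(1-f)/4$. If $N\ge N_\epsilon$ and*

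$$P\ge\frac{C_\epsilon\,\ell_N^2}{\alpha f(1-f)w^2}, \tag{3.1}$$

*then for every local rule, the probability that patterns $1,\dots,P$ are all separable is at most $\epsilon$.*

The constants do not depend on $\mu$, so $\mu$ may vary with $N$. The proof occupies the rest of this section.

**3.2 Comparing Two Neurons.** For $j\ge3$ put $W_j=J_{1j}-J_{2j}$ and $y_{jp}=\xi_j^{(p)}$, and define

$$s_p=\xi_1^{(p)}-\xi_2^{(p)},\qquad D_p=\sum_{j\ge3}W_jy_{jp}.$$

If $s_p=1$, then $h_1^{(p)}-h_2^{(p)}=D_p-J_{21}\le D_p$. The case $s_p=-1$ is symmetric, so

$$s_p\big(h_1^{(p)}-h_2^{(p)}\big)>0\quad\Longrightarrow\quad s_pD_p>0. \tag{3.2}$$

Given $x_1,x_2$ and the levels, the pairs $(x_j,W_j)$ are i.i.d. By locality, the conditional law of $W_j$ given $x_j$ does not involve the levels.

We will see that equation 3.2 forces $\sum_jW_j$ to be very sensitive to a small joint increase of many levels. The next result limits that sensitivity.

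**3.3 Sensitivity to the Coding Levels.** Fix $n\ge1$, $w>0$, and numbers $F_1,\dots,F_n$. Assume that $F_p(t)=F_p+tw/\sqrt n$ satisfies $F_p(t)(1-F_p(t))\ge w$ for $0\le t\le1$. Under $\mathsf P_t$, let $y\in\{0,1\}^n$ have independent coordinates with means $F_p(t)$. Let $W$ be a real random variable whose conditional law given $y$ does not depend on $t$. The score of this family is

$$Y=\frac w{\sqrt n}\sum_{p=1}^n\frac{y_p-F_p(t)}{F_p(t)(1-F_p(t))}. \tag{3.3}$$

For $N$ independent copies $(W_j,Y_j)$, write

$$T=\sum_jW_j,\qquad \Xi=|T|+\max_j|W_j|.$$

**Proposition 1.** *For each $\epsilon>0$ there are $B_\epsilon,N_\epsilon$ such that for $N\ge N_\epsilon$ and every family of this form,*

$$\int_0^1\mathsf P_t\Big(\Big|\sum_jW_jY_j\Big|>B_\epsilon\,\ell_N\,\Xi\Big)\,dt\le\epsilon.$$

The proof is in the appendix, and it needs no moment assumption on $W$. Comparing a polynomial with its derivative is a familiar device in the study of threshold functions (see Kane, 2014). Here there is no useful bound on the degree and no natural scale for $W$.

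**3.4 Proof of Theorem 1.** We may assume $\epsilon<1$, and it suffices to bound the probability by $5\epsilon$. Put

$$v=f(1-f),\qquad K=12B_{\epsilon^2}+1,\qquad n=\lceil(K\ell_N/w)^2\rceil,$$

and take the constant in equation 3.1 to be $16K^2$. For $|u-f|\le2w$ we have

$$2w\le v/2\le u(1-u)\le3v/2. \tag{3.4}$$

*Step 1: Patterns with smoothly distributed levels.* Let

$$\rho(u)=w^{-1}\cos^2\big(\pi(u-f)/(2w)\big),\qquad |u-f|\le w,$$

which is a probability density. For either sign,

$$\mathsf P(s_p=\pm1,\ F_p\in du)=u(1-u)\mu(du)\ge\tfrac14\alpha v\rho(u)\,du.$$

Using extra randomness, mark the patterns independently so that the right side is exactly $\mathsf P(s_p=\pm1,\ p\text{ marked},\ F_p\in du)$.

Since $P\alpha v/4\ge2n$, there are at least $n$ marked patterns of each sign, except with probability $2e^{-n/4}$. Let $A_+$ and $A_-$ be the first $n$ of each sign, and let $A$ be either set. Given $x_1,x_2$, the marks, and the levels outside $A$, the levels in $A$ are i.i.d. with density $\rho$.

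*Step 2: An upper bound.* Under this conditioning, $((y_{jp})_{p\in A},W_j)$ has the form required in section 3.3, with sample size $N-2$. Let $Y_j^A$ be its score at the actual levels $F_A=(F_p)_{p\in A}$. Let $g(F_A)$ be the conditional probability, given also $F_A$, that the inequality

$$\Big|\sum_jW_jY_j^A\Big|\le B_{\epsilon^2}\,\ell_N\,\Xi \tag{3.5}$$

fails. Proposition 1 gives $\int_0^1g(F_A+tw\mathbf 1/\sqrt n)\,dt\le\epsilon^2$.

We have $\int((\sqrt\rho)')^2=\pi^2/(4w^2)$. Hence the squared $L^2$ distance between $\sqrt\rho$ and its translate by $tw/\sqrt n$ is at most $\pi^2t^2/(4n)$. Squared Hellinger distance is subadditive over products, so the laws of $F_A$ and $F_A+tw\mathbf 1/\sqrt n$ are within $2t$ in total variation. Averaging over $0\le t\le\epsilon$ yields $\mathsf Eg(F_A)\le2\epsilon$. Thus equation 3.5 holds for both sets, except with probability $4\epsilon$.

*Step 3: A large synapse cannot be canceled in all patterns.* Condition on $x_1,x_2$, the marks, and all levels. Fix $j$ and put $D_p^{(j)}=D_p-W_jy_{jp}$. As $u>0$ varies, the vector $(\mathbf 1[|D_p^{(j)}|\ge u])_{p\in A}$ takes at most $n+1$ values, and this collection is independent of $x_j$.

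Each $y_{jp}$ differs from a prescribed value with probability at least $v/2$. By Chernoff's bound, $(y_{jp})_{p\in A}$ differs from each of these vectors in at least $nv/4$ places, except with probability $(n+1)e^{-nv/16}$. If $W_j\ne0$, take $u=|W_j|/2$. At a place of disagreement, either $y_{jp}=0$ and $|D_p^{(j)}|\ge u$, or $y_{jp}=1$ and $|D_p^{(j)}|<u$. In both cases $|D_p|\ge u$. Therefore

$$\sum_{p\in A}|D_p|\ge\frac{nv}8\max_j|W_j| \tag{3.6}$$

for both sets, except with probability $2N(n+1)e^{-nv/16}$. This tends to 0 uniformly, because $nv\ge4\ell_N\sqrt n$ and $\sqrt n\ge\ell_N$.

*Step 4: Contradiction.* Suppose that equations 3.5 and 3.6 hold for both sets and that all patterns are separable. By equation 3.2, $D_p>0$ on $A_+$ and $D_p<0$ on $A_-$. In particular, $\Xi>0$. Choose $A=A_-$ if $T\ge0$ and $A=A_+$ otherwise. Then no cancellation occurs in

$$\sum_jW_jY_j^A=\frac w{\sqrt n}\sum_{p\in A}\frac{D_p-F_pT}{F_p(1-F_p)}.$$

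By equations 3.4 and 3.6, its absolute value is at least

$$\frac w{\sqrt n}\Big(\frac n{12}\max_j|W_j|+n|T|\Big)\ge\frac K{12}\,\ell_N\,\Xi.$$

This contradicts equation 3.5. For large $N$ the exceptional events have total probability at most $5\epsilon$. ∎

## 4 Refined Analysis with Finitely Many Efficacies

**4.1 Binary Synapses Attain the Bound.** By a *$\beta$-cue* for a pattern we mean a state in which each selective neuron is on independently with probability $\beta$ and all other neurons are off.

**Theorem 2.** *Let $\mu$ be supported in $[a,1-a]$ with $a>0$, and fix $\epsilon>0$ and $0<\beta\le1$. There is $c=c(a,\epsilon)>0$ such that for large $N$ and $2\le P\le c\,\ell_N^2$, some local rule with $J_{ij}\in\{0,1\}$ has the following property. With $\Theta(\xi)=\frac12\sum_j\xi_j$, and with probability at least $1-\epsilon$, all $P$ patterns are fixed points and the asynchronous dynamics recovers each one exactly from a $\beta$-cue.*

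Under the hypotheses of both theorems, with $\mu$ fixed, the optimal capacity at any confidence level in $(0,1)$ is therefore of exact order $\ell_N^2$. An example is the uniform distribution on $[.02,.04]$ used by Amit and Huang (2010).

A presynaptic neuron active in just one pattern would cause no interference, but such neurons are absent once $P\gg\log N$. Our rule imitates them by a polynomial of degree about $\sqrt P$, in the spirit of approximate inclusion-exclusion (Linial & Nisan, 1990).

**Proof.** Let $R=1+a$. For $|\zeta|\le R$ we have $|1-\zeta F_p|\ge a^2$. Define

$$\kappa(\zeta)=\int\log(1-\zeta u)\,\mu(du),\qquad \Lambda(\zeta)=e^{-P\kappa(\zeta)}\prod_{p\le P}(1-\zeta F_p).$$

Then $\log\Lambda(\zeta)=-\sum_{l\ge1}(\zeta^l/l)\sum_p(F_p^l-\mathsf EF_p^l)$, and so

$$\mathsf E\max_{|\zeta|\le R}|\log\Lambda(\zeta)|\le\sqrt P\sum_{l\ge1}\frac{(1-a^2)^l}{l}.$$

For some $B=B(a,\epsilon)$, the maximum is at most $B\sqrt P$ with probability at least $1-\epsilon/2$. Condition on levels for which this holds.

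Let $\mathcal T_k[g]$ be the sum of the Taylor coefficients of $g$ at 0 of orders $0,\dots,k$. For $g$ analytic on $|\zeta|\le R$, Cauchy's estimate gives

$$|\mathcal T_k[g]-g(1)|\le a^{-1}R^{-k}\max_{|\zeta|\le R}|g(\zeta)|. \tag{4.1}$$

Set $Q(0)=0$ and $Q(m)=\mathcal T_k[e^{-P\kappa(\zeta)}(1-\zeta)^{m-1}]$ for $1\le m\le P$. On $|\zeta|=1/P$ the function in brackets has modulus at most $4e$, so $|Q(m)|\le22P^k$.

The synapse keeps two counts over the $P$ patterns. The count $U$ records patterns with both neurons on, and $V$ records those with the presynaptic neuron on and the postsynaptic neuron off. These are the potentiating and depressing events of the Amit–Fusi model. Put

$$\Psi=(U-V)\,Q(U+V),\qquad Z=22P^{k+1},$$

and set $J_{ij}=1$ with probability $\frac12+\Psi/(2Z)$.

Write $e_q=2\xi_i^{(q)}-1$ and $y_q=\xi_j^{(q)}$. Then

$$\Psi=\sum_qe_qy_q\,\mathcal T_k\Big[e^{-P\kappa(\zeta)}\prod_{r\ne q}(1-\zeta y_r)\Big],$$

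and consequently

$$\mathsf E[\Psi\mid x_i,\,y_p=1]=e_p\,\mathcal T_k\Big[\frac{\Lambda(\zeta)}{1-\zeta F_p}\Big]+\sum_{q\ne p}e_qF_q\,\mathcal T_k\Big[\frac{(1-\zeta)\Lambda(\zeta)}{(1-\zeta F_p)(1-\zeta F_q)}\Big].$$

At $\zeta=1$ the first bracket is at least $e^{-B\sqrt P}$ and the others vanish. By equation 4.1, the total error is at most $3Pa^{-5}e^{B\sqrt P}R^{-k}$. This is below $\frac12e^{-B\sqrt P}$ for $k=\lceil C\sqrt P\rceil$, with $C=C(a,\epsilon)$. Hence

$$e_p\,\mathsf E\big[J_{ij}-\tfrac12\mid x_i,\,y_p=1\big]\ge\frac{e^{-B\sqrt P}}{4Z}\ge e^{-C'\sqrt P\log P}\ge N^{-1/4}, \tag{4.2}$$

where the last inequality holds if $c$ is small.

Now condition also on $\xi^{(p)}$, its cue, and the order of updates. Except with exponentially small probability, the cue has at least $\beta aN/2$ active neurons. Consider the trajectory in which each updated neuron takes its value in $\xi^{(p)}$. It is determined by the conditioning, visits at most $N$ states, and almost surely ends at $\xi^{(p)}$.

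If $S$ is the active set of one of these states, then

$$h_i-\Theta=\sum_{j\in S\setminus\{i\}}\big(J_{ij}-\tfrac12\big)-\tfrac12\mathbf 1[i\in S].$$

Given $x_i$, the summands are independent and satisfy equation 4.2. By Hoeffding's inequality, $e_p(h_i-\Theta)>0$ except with probability $e^{-c'\sqrt N}$. A union bound over neurons, states, and patterns shows that, with probability $1-o(1)$, the dynamics follows all these trajectories and remains at their end points. ∎

For continuous learning, the synapse can hold the last $P$ events in a register and apply the same rule to them.

**4.2 Errors and Discrete Levels.** Theorem 1 asks for perfect stability and uses a continuum of levels. With finitely many efficacies, neither is needed for a polylogarithmic bound. Define

$$\mathcal A_p=\mathsf P\big(h_1^{(p)}>h_2^{(p)}\mid\xi_1^{(p)}=1,\ \xi_2^{(p)}=0\big).$$

**Theorem 3.** *Fix a distribution $\mu$ on $[a,1-a]$, $a>0$, that is not a point mass, and fix a finite set $\mathcal J\subset[0,\infty)$. If $N\to\infty$ and $P/\log^4N\to\infty$, then uniformly over local rules with values in $\mathcal J$,*

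$$\frac1P\sum_{p\le P}\mathcal A_p\le\frac12+o(1).$$

The number of hidden states is again unrestricted. A threshold that correctly classifies three quarters of the selective neurons and three quarters of the nonselective neurons orders at least $9/16$ of the pairs correctly. So even this accuracy, in one synchronous update from a uniformly chosen pattern, cannot be achieved with probability tending to 1.

We use the following result, whose proof is in the appendix.

**Proposition 2.** *Let $F_1,\dots,F_n$ be i.i.d. from a fixed distribution on $[a,1-a]$ that is not a point mass. Let $H:[0,1]^n\to[-1,1]$ be affine in each variable, and let $H_p(F)$ be its value when $F_p$ is replaced by 1. For fixed $0<\delta<1$ and large $N$,*

$$\sum_{p\le n}\mathsf P\big(|H_p(F)-H(F)|>\delta(|H(F)|+N^{-2})\big)\le C_\delta\big(\sqrt n\log^2N+n/N\big),$$

*where $C_\delta$ depends only on $\delta$ and the distribution.*

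**Proof of Theorem 3.** Rescale so that $\mathcal J\subset[0,1]$, and use the notation of section 3.2. Let $\nu$ be the law of $W_3$ given $x_1,x_2$ and all levels, and let $\nu_p$ be its law given also $y_{3p}=1$. Let $\Gamma(u,\nu)$ be the expected sign of a sum of $N-2$ i.i.d. variables with law $u\nu+(1-u)\delta_0$, where $\operatorname{sign}0=0$. The conditional mean of $\operatorname{sign}D_p$ is $\Gamma(F_p,\nu_p)$.

Take as test functions $\phi$ the identity and the indicators of the nonzero points of $\mathcal J-\mathcal J$. Fix a small $\delta>0$. Call an index $p$ with $s_p\ne0$ *ordinary* if

$$|\nu_p(\phi)-\nu(\phi)|\le\delta(|\nu(\phi)|+N^{-2})\quad\text{for every test function }\phi.$$

Given $x_1,x_2$ and the remaining levels, the levels $F_p$ with $p\le P$ and $s_p\ne0$ are i.i.d. with law proportional to $u(1-u)\mu(du)$. Moreover, $\nu(\phi)$ is affine in each of them. By proposition 2, the expected number of these indices that are not ordinary is $o(P)$.

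We claim that if $p$ is ordinary, $u\in[a,1-a]$, and $|u-F_p|\le\delta$, then

$$|\Gamma(F_p,\nu_p)-\Gamma(u,\nu)|\le C\delta^{1/4}, \tag{4.3}$$

with $C$ depending only on $a$ and $\mathcal J$. Put $b=\nu(W\ne0)$.

If $Nb\le\delta^{-1/2}$, the laws of the summands differ by $O(\delta(b+N^{-2}))$ in total variation. The laws of the sums therefore differ by $O(\delta^{1/2})$.

If $Nb>\delta^{-1/2}$, both summands have variance of order $b$ and third absolute moment $O(b)$. The Berry–Esseen theorem replaces both sums by normal variables with error $O(\delta^{1/4})$. The variances agree up to a factor $1+O(\delta)$, and the standardized means $\theta,\theta'$ satisfy $|\theta'-\theta|\le C\delta(|\theta|+1)$. The normal sign probabilities thus differ by $O(\delta)$, which proves the claim.

Divide $[a,1-a]$ into $\lceil1/\delta\rceil$ intervals $I$ of length at most $\delta$, and use one value of $u$ in each. Equation 4.3 gives

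$$\sum_{p\le P}\mathsf E[s_p\operatorname{sign}D_p]\le\sum_I\mathsf E\Big|\sum_{p\le P:\,F_p\in I}s_p\Big|+C\delta^{1/4}P+o(P).$$

Given the levels, the $s_p$ are independent and centered, so each term in the sum over $I$ is at most $\sqrt P$. As $\delta$ is arbitrary, the left side is at most $o(P)$. Finally, equation 3.2 and the symmetry between neurons 1 and 2 imply

$$\mathcal A_p\le\frac12+\frac12\mathsf E[\operatorname{sign}D_p\mid s_p=1]=\frac12+\frac{\mathsf E[s_p\operatorname{sign}D_p]}{4\int u(1-u)\mu(du)}.$$

Averaging over $p$ completes the proof. ∎

## 5 Discussion

The assumption of a common coding level determines the order of the capacity. Replacing one level by a uniform distribution on any fixed interval around it takes the best local rule from at least order $N/\log N$ to order $\ell_N^2$. Binary synapses with metastates reach that order, and analog synapses of unlimited precision cannot exceed it.

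Sparseness remains a way out. For levels uniform on $[f,2f]$ with $f$ small, the bound in theorem 1 is of order $\ell_N^2/f^3$. This is compatible with the capacity $N^2/\log^2N$ found at $f\sim\log N/N$. At high coding levels, however, storing many patterns as fixed points requires a mechanism outside equations 2.1 and 2.2. Candidates are a signal that tells synapses the current network activity, inhibition specific to each neuron, and the normalization of Chechik et al. (2001).

The results are asymptotic, and we have not tried to obtain useful constants. The upper bounds concern the fields generated by the patterns themselves, so they do not exclude attractors at a positive distance from the patterns. They also measure capacity at a prescribed confidence. We do not bound the sum of retrieval probabilities over all ages, to which rare successes can contribute. For discrete levels with finitely many efficacies, the exact order between $\ell_N^2$ and $\log^4N$ remains open.

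## Appendix: Sensitivity Estimates

We first need a variant of classical bounds on logarithmic derivatives (compare Macintyre & Fuchs, 1940).

**Proposition 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $g$ be a complex polynomial, $\tau\ge0$, and $G=|g|+\tau$. Suppose $G(z)\le e^dG(z_0)$ for $|z-z_0|\le8R$, where $d>0$. Let $0<r\le R$ and $\lambda>0$. Then, outside a set of measure at most $C_0d/\lambda$, every real $t$ with $|t-z_0|\le R$ satisfies*

$$\max_{|z|\le r}G(t+z)\le3e^{\lambda r}G(t).$$

**Proof.** The case $G(z_0)=0$ is trivial. Otherwise choose $\tilde g=g+\tau e^{i\theta}$ with $|\tilde g(z_0)|=G(z_0)$. Since $|\tilde g|\le G\le|\tilde g|+2\tau$, it suffices to obtain $|\tilde g(t+z)|\le e^{\lambda r}|\tilde g(t)|$.

By Jensen's formula, $\tilde g$ has $m\le d/\log2$ zeros $z_k$ within $4R$ of $z_0$. Inside that disc write $\tilde g=qe^h$, with $q(z)=\prod_k(z-z_k)$. On $|z-z_0|=8R$ we have $|q(z)|\ge|q(z_0)|$. The maximum principle for $\tilde g/q$ then gives $\operatorname{Re}(h-h(z_0))\le d$.

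By the Borel–Carathéodory inequality, $|h'|\le2d/R$ within $2R$ of $z_0$. We may assume $\lambda\ge6d/R$, since otherwise the whole range of $t$ has measure at most $12d/\lambda$. Thus $h$ contributes at most $\lambda r/3$ to $\log|\tilde g(t+z)/\tilde g(t)|$.

Move each $z_k$ vertically away from the real axis by $r$, obtaining $z_k^*$. For $|z|\le r$,

$$\log\Big|1+\frac z{t-z_k}\Big|\le\operatorname{Re}\frac z{t-z_k^*}+\psi\Big(\frac{t-\operatorname{Re}z_k}r\Big),$$

where

$$\psi(s)=\min\Big\{\frac3{2s^2},\ 1+\log\Big(1+\frac1{|s|}\Big)\Big\}.$$

The first bound uses $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$ and $|t-z_k^*|\ge|t-z_k|$. The second uses $|t-z_k^*|\ge r$. Since $\psi$ is integrable, the sum of the $\psi$ terms exceeds $\lambda r/3$ only on a set of measure $O(m/\lambda)$.

It remains to bound the set where $|\sum_k(t-z_k^*)^{-1}|>\lambda/3$. We use the standard proof of Kolmogorov's weak-type inequality. Let $\gamma(z)=\sum(z-z_k^*)^{-1}$, summed over the $m'$ poles below the axis, and assume $m'>0$. It maps the closed upper half-plane into the lower one.

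Let $\omega$ be the harmonic measure of $\mathbb R\setminus[-b,b]$ in the lower half-plane. Then $\omega(\zeta)\ge1/2$ for $|\zeta|\ge b$, and $\omega(\zeta)\sim2|\operatorname{Im}\zeta|/(\pi b)$ as $\zeta\to0$. The Poisson formula gives

$$\int\omega(\gamma(t))\,dt=\lim_{y\to\infty}\pi y\,\omega(\gamma(iy))=2m'/b.$$

Hence $|\gamma|\ge b$ on a set of measure at most $4m'/b$. Take $b=\lambda/6$ and treat the other poles by conjugation. ∎

**Proof of Proposition 1.** We may assume $\epsilon<1$, and it suffices to bound the integral by $9\epsilon$. Put $L=\log N$.

*Step 1: Growth in the complex plane.* For a bounded function $\phi(W)$, the expectation $\mathsf E_t\phi$ is a polynomial in $t$. Write $\mathsf E_z\phi$ for its value at complex $z$. Let $u_p$ be the terms of equation 3.3, so that $Y=\sum_pu_p$. Then

$$\mathsf E_{t+z}\phi=\mathsf E_t\Big[\phi\prod_p(1+zu_p)\Big]. \tag{A.1}$$

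The $u_p$ are independent and centered, and each lies in an interval of length at most $n^{-1/2}$. So $\mathsf E_te^{\theta Y}\le e^{\theta^2/8}$, and the product has modulus at most $\exp(Y\operatorname{Re}z+|z|^2/2)$. Its $L^q$ norm is therefore at most $e^{q|z|^2}$ for $q\ge1$.

Suppose $|\phi|\le1$ and $\mathsf E_t|\phi|\le b$, where $b\ge1/N$. Hölder's inequality with $q=\sqrt L/|z|$ gives

$$|\mathsf E_{t+z}\phi|\le b^{1-1/q}e^{q|z|^2}\le b\,e^{2\sqrt L|z|},\qquad|z|\le\sqrt L. \tag{A.2}$$

*Step 2: Truncation levels.* The largest values of $W$ seen in the sample depend on $t$, so we truncate differently on different intervals. Fix $k\ge8$ with $\exp(-ke^{-2})\le\epsilon$, and choose $M(t)\ge0$ with

$$\mathsf P_t(|W|>M(t))\le k/N\le\mathsf P_t(|W|\ge M(t)).$$

Let $m=\lceil L^{1/4}\rceil$ and $r_l=m^{-l}$. For $l=0,1,2$, divide $[0,1)$ into half-open intervals of length $r_l$, said to have depth $l$. The left end points at depth 2 are the grid points.

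For an interval $I$, let $M_I$ be the minimum of $M$ over its grid points, attained at $t_I$. With $[W]_M=\max(-M,\min(W,M))$, set

$$g_I(z)=\mathsf E_z[W]_{M_I},\qquad\tau_I=kM_I/N,\qquad G_I=|g_I|+\tau_I.$$

Put $\lambda_l=(18C_0/\epsilon)^{l+1}\ell_N$, and define radii $\Delta_0=8r_1$, $\Delta_1=8r_2$, $\Delta_2=1/\lambda_2$. Call $t$ *good at depth $l$* if its interval $I$ of depth $l$ satisfies

$$\max_{|z|\le\Delta_l}G_I(t+z)\le3e^{\lambda_l\Delta_l}G_I(t).$$

We show that for large $N$, the points that are not good at depth $l$ have measure at most $(l+1)\epsilon$.

*Step 3: Depth 0.* If $M_I=0$, every point is good. Otherwise equation A.2 gives

$$2M_Ie^{-L}\le G_I(z)\le2M_Ie^{2L},\qquad |z|\le\sqrt L.$$

The function $\log G_I$ is subharmonic, so by the three circles theorem,

$$\log\frac{\max_{|z|\le17}G_I}{\max_{|z|\le1}G_I}\le3L\,\frac{\log17}{\log\sqrt L}\le18\,\ell_N.$$

Apply proposition 3 with $R=2$ and with $z_0$ maximizing $G_I$ on the unit disc. The exceptional measure is at most $18C_0\ell_N/\lambda_0=\epsilon$.

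*Step 4: From depth $l$ to depth $l+1$.* Let $I'\subset I$ be intervals of depths $l+1$ and $l$. Then $M_{I'}\ge M_I$, and the two truncations differ by at most $M_{I'}\mathbf 1[|W|>M_I]$. Equation A.2 at $t_I$ gives

$$|g_{I'}(z)-g_I(z)|\le E\tau_{I'}\quad\text{for }|z-t_I|\le2r_l,\qquad E=e^{4\sqrt Lr_l}.$$

On that disc, $G_{I'}\le G_I+2E\tau_{I'}$ and $G_I\le2EG_{I'}$.

Suppose $I'$ contains a point $t_0$ that is good at depth $l$. For large $N$ the disc $|z-t_0|\le8r_{l+1}$ lies within the previous one, and on it

$$G_{I'}(z)\le8E\,e^{8\lambda_lr_{l+1}}G_{I'}(t_0)\le e^{9\lambda_lr_{l+1}}G_{I'}(t_0).$$

The last inequality holds because $\log(8E)/r_{l+1}=O(L^{3/4})=o(\ell_N)$.

By proposition 3 with $z_0=t_0$ and $R=r_{l+1}$, all but a fraction $\epsilon$ of $I'$ is good at depth $l+1$. The intervals $I'$ containing no such $t_0$ lie in the exceptional set of depth $l$. This completes the induction.

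*Step 5: The sample.* Fix $t$ good at depth 2, and drop the subscript of its interval $I$. Cauchy's estimate gives

$$|g'(t)|\le3e\lambda_2\big(|g(t)|+kM/N\big). \tag{A.3}$$

Since $|t-t_I|\le L^{-1/2}$ and $k>e^2$, equation A.2, used at both $t_I$ and $t$, gives

$$\mathsf P_t(|W|>M)\le e^2k/N,\qquad\mathsf P_t(|W|\ge M)\ge e^{-2}k/N. \tag{A.4}$$

Let $X_j=[W_j]_M$ and $\sigma^2=N\operatorname{Var}X_j$. Then $\mathsf E_tX_j=g(t)$, and $\mathsf E_tX_jY_j=g'(t)$ by equation A.1. With $C$ depending only on $\epsilon$, each of the following fails with probability at most $\epsilon$:

1. $\max_j|Y_j|\le\sqrt L$.
2. $\max_j|W_j|\ge M$.
3. At most $C$ indices have $|W_j|>M$.
4. $|\sum_jX_j-Ng(t)|\le C\sigma$.
5. $|\sum_jX_jY_j-Ng'(t)|\le C\sqrt L\,(\sigma+N|g(t)|+M)$.
6. $\sigma\le C(M+|T|)$.

Item 1 follows from $\mathsf P_t(|Y|>u)\le2e^{-2u^2}$, and items 2 and 3 follow from equation A.4. Items 4 and 5 are Chebyshev's inequality. For item 5, splitting at $|Y|=\sqrt L$ gives

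$$N\mathsf E_tX_j^2Y_j^2\le L\big(\sigma^2+Ng(t)^2+M^2\big).$$

For item 6 we use the concentration inequality of Esseen (1968): for i.i.d. real variables and $u>0$,

$$\sup_x\mathsf P(|T-x|\le u)\le\frac{C_1u}{\big(N\,\mathsf E\min\{(W_1-W_2)^2,u^2\}\big)^{1/2}},$$

with $C_1$ absolute. If $u\ge2M$, then $\min\{|W_1-W_2|,u\}\ge|X_1-X_2|$, so the right side is at most $C_1u/\sigma$. Take $u=\epsilon\sigma/C_1$. If this is at most $2M$, item 6 holds trivially.

When all six items hold, items 2 and 6 give $M\le\Xi$ and $\sigma\le C\Xi$. Items 3 and 4 then give $N|g(t)|\le C\Xi$, and equation A.3 gives $N|g'(t)|\le C\ell_N\Xi$. Finally, by items 1, 3, and 5,

$$\Big|\sum_jW_jY_j\Big|\le N|g'(t)|+C\sqrt L\,\Xi\le C\ell_N\Xi.$$

The exceptional values of $t$ contribute at most $3\epsilon$ to the integral, and the six items at most $6\epsilon$. ∎

**Proof of Proposition 2.** Let $F'$ be an independent copy of $F$, and let $F^{[p]}$ be $F$ with $F_p$ replaced by $F'_p$. There is $0<c_1\le1$ such that $\mathsf P(|F'_p-u|\ge c_1)\ge c_1$ for every $u$. Since $H$ is affine in $F_p$, the $p$th probability in the proposition is at most

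$$c_1^{-1}\,\mathsf P\big(|H(F^{[p]})-H(F)|>c_1\delta(|H(F)|+N^{-2})\big). \tag{A.5}$$

Condition on the unordered pairs $\{F_p,F'_p\}=\{m_p\pm d_p\}$, with $d_p\ge0$. Then $F_p=m_p+d_pz_p$ with $z$ uniform on $\{-1,1\}^n$. Passing to $F^{[p]}$ changes $z$ to the vector $z^{[p]}$ with coordinate $p$ reversed.

Expand $H$ on $\{0,1\}^n$ in the orthonormal product basis for independent Bernoulli($m_p$) variables. This yields

$$H(F)=\sum_Sc_S\prod_{p\in S}\frac{d_pz_p}{\sqrt{m_p(1-m_p)}},\qquad\sum_Sc_S^2\le1.$$

Each factor has modulus at most $1-2a$. Truncation at a degree $D=O(\log N)$ therefore gives a real polynomial $q(z)$ within $N^{-4}$ of $H(F)$ in $L^2$.

Outside probability $2N^{-2}$, the error is at most $N^{-3}$ at both $z$ and $z^{[p]}$. For large $N$, the event in equation A.5 then implies

$$|q(z)|\le2,\qquad|q(z^{[p]})-q(z)|\ge\delta'(|q(z)|+N^{-2}),\qquad\delta'=c_1\delta/2.$$

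Choose a power of two, $u$, with $u\le|q(z)|+N^{-2}<2u$. There are $O(\log N)$ possible values. For $\chi_u=u/(q+iu)$ it follows that

$$|\chi_u(z^{[p]})-\chi_u(z)|\ge\delta'/12. \tag{A.6}$$

For each fixed $u$,

$$\sum_p\mathsf E|\chi_u(z^{[p]})-\chi_u(z)|^2\le CD\sqrt n. \tag{A.7}$$

This is the influence bound for rational functions in Grebennikov (2026, theorem 1.6), who attributes the argument to GPT-6 Pro. We recall it.

Let $V_k$ be the space of polynomials of degree at most $k$ on the cube. Multiplication by $\chi_u$ is a contraction that maps the subspace $(q+iu)V_{k-D}$ of $V_k$ into $V_k$. Its block from $V_k$ to $V_k^\perp$ thus has rank, and hence squared Hilbert–Schmidt norm, at most $\dim V_k-\dim V_{k-D}$. Computing in the Fourier basis, summing over $k$, and dividing by $2^n$ gives

$$\sum_S|\hat\chi_u(S)|^2\,\mathsf E\Big(\sum_{p\in S}z_p\Big)^+\le D.$$

The expectation is at least a constant times $\sqrt{|S|}\ge|S|/\sqrt n$. The left side of equation A.7 equals $4\sum_S|S||\hat\chi_u(S)|^2$, so that bound follows.

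Apply Markov's inequality to equation A.6, and sum over $p$ and the possible values of $u$. Together with the truncation error, this gives the stated bound. ∎
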